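# How Many Bits Remove Runtime Confounding?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under runtime confounding, some of the factors behind past decisions are withheld from the prediction model, so regression on the cases that received a decision is biased. We ask how much of the withheld information must be disclosed to make this regression nearly valid. Suppose each case may carry a summary of its hidden confounders with $k$ levels. Propensity score strata leave a worst-case bias of order $1/k$. We show that for predictions under one decision the optimal order is $k^{-2}$, attained within every level and without smoothness assumptions. For predictions under both decisions this order is unattainable, although it is attainable for their difference: the optimal bias lies between $k^{-25/13}$ and $k^{-5/3}$. For any fixed number $m$ of predictions, propensity strata can be beaten by a power of $k$, but that power must vanish as $m$ grows. We also give a doubly-robust procedure for learning the summary.

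## 1 Introduction

A risk assessment tool tells a decision-maker what to expect from a case under a proposed decision. Such tools are usually built by regressing the outcome on features $V$ among the past cases that received that decision. Coston, Kennedy and Chouldechova [1] call this *treatment-conditional regression* (TCR). They show that it is biased under *runtime confounding*, where the training data contain confounders $Z$ that the deployed model may not use. Their remedy is a doubly-robust regression, which needs $Z$ whenever the model is fitted or evaluated.

There is a middle course between withholding $Z$ and releasing it. A child welfare hotline may be unable to pass a recorded call to its risk tool, yet able to pass a rating on a short scale. A data custodian may be allowed to release a category but not the file behind it. If the rating removed the confounding, anyone holding the runtime records could fit and refit valid predictions by plain regression. How many levels does such a rating need? Does the answer depend on how many predictions it has to support?

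Classical theory suggests that it should not, since a single number, the propensity score, deconfounds every outcome under both decisions. We show that with finitely many levels the number of predictions changes the rate. The table gives the worst-case bias with $k$ levels, up to constant factors, and the bits needed to reach bias $\delta$, in units of $\log_2(1/\delta)$.

| Summary | Bias | Bits |
|---|---|---|
| Propensity score strata | $k^{-1}$ | $1$ |
| Best for one decision | $k^{-2}$ | $0.5$ |
| Best for both decisions | between $k^{-25/13}$ and $k^{-5/3}$ | between $0.52$ and $0.6$ |
| Best for $m$ predictions | between $k^{-1-Cm^{-1/3}}$ and $k^{-1-2/(m+1)}$ | between $1-Cm^{-1/3}$ and $\frac{m+1}{m+3}$ |

**Contributions:** We (1) formalize the problem of summarizing runtime confounders [§2]; (2) find the minimax bias for one prediction, including its dependence on overlap [§3.2]; (3) give a method that improves polynomially on propensity strata for any fixed number of predictions [§3.3]; (4) prove that two predictions require polynomially more levels than one, and that the improvement vanishes as predictions are added [§4]; and (5) show how to learn a summary from data [§5]. We do not determine the exact exponent for $m\ge2$. All proofs are in the appendix.

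### 1.1 Related work

Our setting and our measure of bias come from [1]. Later work on runtime confounding treats prediction intervals [2] and reinforcement learning [3]. The latter also considers buying a subset of the hidden variables under a budget in order to improve a policy. We instead allow any function of the hidden variables, charge for its number of values, and aim to remove bias.

Our work belongs to the literature on subclassification. Cochran [4] computed the bias left by stratifying on a scalar covariate in specific regression models, and Rosenbaum and Rubin [5] stratified on the propensity score. Prognostic scores [6] are the outcome-based counterpart. Without smoothness, the guarantees we know for these methods are first order in the bin width; see Lee, Dobriban and Tchetgen Tchetgen [7, Lemma 1] for a distribution-free bound within each stratum. Ou and Nabi [8] obtain second-order error for a discretized mediator by assuming a twice differentiable regression and changing the functional. We assume no smoothness and leave the regression unchanged.

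Closest in spirit are the deconfounding scores of D'Amour and Franks [9] and Clivio et al. [10]. They write the bias of a representation as a conditional covariance between the propensity and the outcome regression. In Gaussian models they make it vanish by combining the sum and the difference of the two scores. We use both ideas. Their constructions are real-valued scores for a population average, where errors in different strata can offset one another. A prediction is reported within a stratum, so we allow no such offsetting.

Lastly, our proofs borrow from geometry. The curve behind Theorem 4.1 gains area by looping at every scale. This is the mechanism by which vertical curves in the Heisenberg group can have dimension above two, as shown by Antonelli and Young [11]; see also the self-affine point–line configurations of Logunov and Zakharov [12]. Theorem 4.2 uses the low approximate rank of the greater-than matrix [13], and the volume estimate for Theorem 3.2 adapts Dudley's argument for approximating convex bodies [14]. We prove the versions we need.

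## 2 Problem setting

Each case has runtime features $V$, hidden confounders $Z$ and a decision $A\in\{0,1\}$. There are $m$ distinct prediction **targets**. Target $j$ is the potential outcome $Y_j^{a_j}\in[0,1]$ of an outcome $Y_j$ under a decision $a_j$. The leading example with $m=2$ is one outcome under both decisions. We write

$$\pi_a(v,z)=\mathbb P(A=a\mid v,z),\qquad \pi=\pi_1,\qquad \mu_j(v,z)=\mathbb E[Y_j^{a_j}\mid v,z].$$

We use the identifying conditions of [1].

**Condition 2.1 (Training ignorability).** $Y_j^{a_j}\perp A\mid V,Z$ for each $j$.

**Condition 2.2 (Consistency).** $Y_j=Y_j^{a}$ when $A=a$.

**Condition 2.3 (Positivity).** $\epsilon\le\pi\le1-\epsilon$, for a fixed $\epsilon\in(0,1/3]$.

**Definition 2.1.** A **$k$-level summary** is a variable $S\in\{1,\dots,k\}$ computed from $(V,Z)$ and independent randomness. When $S$ is disclosed, TCR has confounding bias

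$$b_j(v,s)=\mathbb E[Y_j\mid A=a_j,V=v,S=s]-\mathbb E[Y_j^{a_j}\mid V=v,S=s].$$

The **minimax bias** is

$$B_m(k)=\sup_{\mathbb P}\ \inf_S\ \mathbb E\Big[\max_j|b_j(V,S)|\Big],$$

where the supremum is over all distributions satisfying Conditions 2.1–2.3.

The summary must be computed by someone who sees $Z$. The definition therefore models limits on disclosure or on model inputs. It does not cover settings where $Z$ cannot be processed at all.

**Identifications.** As in [9], the bias is a covariance:

$$b_j(v,s)=\frac{\operatorname{Cov}(\pi_{a_j},\mu_j\mid v,s)}{\mathbb E[\pi_{a_j}\mid v,s]}.\tag{1}$$

Hence $|b_j|$ lies between $|\operatorname{Cov}(\pi,\mu_j\mid v,s)|$ and $1/\epsilon$ times that quantity.

**Miscellaneous notation.** Constants hidden by $\lesssim$ depend only on $m$ and $\epsilon$. We set $L=\log\frac{1-\epsilon}{\epsilon}$ and $\alpha_m=1+\frac2{m+1}$. Unmarked norms are Euclidean, levels of probability zero are ignored, and we drop the index $j$ when $m=1$.

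## 3 Summarization methods

### 3.1 Standard practice: Stratifying on one score

The usual summary cuts the range of $\pi$ into $k$ intervals. It does not depend on the outcome, and this limits what it can guarantee.

**Proposition 3.1.** Equal-width propensity strata satisfy $|b_j(v,s)|\le 1/(4\epsilon k)$ for every target. Conversely, let $V$ be constant, let $Z$ be uniform on $[0,1]$, and fix any $k$-level summary.

1. If $\pi=(1+Z)/3$, there is an outcome regression for which $\mathbb E|b|\ge 1/(84k)$.
2. If $\mu=Z$, there is a propensity with values in $[1/3,2/3]$ for which $\mathbb E|b|\ge1/(84k)$.

If $\mu$ is a Lipschitz function of $\pi$, then (1) shows that propensity strata already have bias of order $k^{-2}$. Without such an assumption, a summary must be designed from both functions to beat $1/k$.

### 3.2 A proposal for one target: Row–column approach

Two variables cannot have a large positive covariance where their sum is nearly constant. They cannot have a large negative covariance where their difference is nearly constant. Our first method turns these one-sided guarantees into a two-sided one.

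Fix $v$, and let $M=\lceil k/2\rceil$ and $x=L^{-1}\log(\pi_a/\epsilon)\in[0,1]$. Cut the range $[0,2]$ of $\mu+x$ into $M$ equal **rows**, and the range $[-1,1]$ of $\mu-x$ into $M$ equal **columns**. A **group** is a function $q(z)\in[0,1]$ giving the probability that a case is included. Write $b(q)$ for the bias of TCR within the group, with $b(q)=0$ if the group has probability zero.

> **Algorithm 1: The row–column approach**
>
> Set $r\equiv1$ and $i=j=1$. While $i\le M$ and $j\le M$:
>
> 1. Let $R=r\cdot\mathbb I\{\text{row}=i\}$ and $C=r\cdot\mathbb I\{\text{column}=j\}$.
> 2. If $b(R)\ge0$, take $q=R$ and increase $i$ by one.
> 3. Otherwise, if $b(C)\le0$, take $q=C$ and increase $j$ by one.
> 4. Otherwise, move $(\rho,\sigma)$ along the path $(1,0)\to(1,1)\to(0,1)$ until $q=\max(\rho R,\sigma C)$ has $b(q)=0$. Increase $i$ by one if $\rho=1$, and $j$ if not.
> 5. Make $q$ the next level of $S$, and replace $r$ by $r-q$.

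The table has $M^2$ cells, but each level uses up a whole row or column. So there are at most $2M-1\le k$ levels.

**Theorem 3.1.** For one target, Algorithm 1 gives $|b(v,s)|\le L/k^2$ for all $v$ and $s$. Moreover,

$$\frac1{28}\min\Big\{\frac1k,\frac L{k^2}\Big\}\ \le\ B_1(k)\ \le\ \min\Big\{\frac1k,\frac L{k^2}\Big\}.$$

For example, if propensities lie in $[0.05,0.95]$, four bits keep the bias below $0.012$ in every level, whatever the dimension of $Z$. The method also applies to a treatment effect.

**Corollary 3.1.** Let $b_0$ and $b_1$ be the biases for one outcome under decisions $0$ and $1$. Some $k$-level summary has $|b_1(v,s)-b_0(v,s)|\le 4/(\epsilon k^2)$ for all $v$ and $s$.

### 3.3 Our main proposal: Peeling approach

With several targets the bias is a vector, and the sign argument no longer applies. We instead repeatedly remove a subpopulation that is nearly unconfounded. The subpopulations that make up a fraction $f$ of a population $P$ are the probability measures $Q\le P/f$.

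> **Algorithm 2: The peeling approach**
>
> Round $\pi$ and $(\mu_1,\dots,\mu_m)$ down to multiples of $k^{-2}$, giving $x$ and $y$. Let $P_k$ be the law of $(x,y)$ given $V=v$. For $s=k,k-1,\dots,1$:
>
> 1. Set $f_s=1-(1-1/s)^4$.
> 2. Choose $Q_s\le P_s/f_s$ to minimize $\|\operatorname{Cov}_{Q_s}(x,y)\|$.
> 3. Assign each unassigned case to level $s$ with probability $f_s\,dQ_s/dP_s$.
> 4. If $s>1$, let $P_{s-1}$ be the law among the cases still unassigned.

Step 2 is a convex program once the mean of $x$ is fixed, so it reduces to a search over one scalar.

**Theorem 3.2.** For $m\ge2$ targets, Algorithm 2 gives, for all $v$,

$$\mathbb E\Big[\max_j b_j(V,S)^2\,\Big|\,V=v\Big]^{1/2}\lesssim k^{-1-2/(m+1)}.$$

In particular, $B_2(k)\lesssim k^{-5/3}$.

The bound is in mean square, which is how confounding bias enters the error of TCR in [1, Proposition 3.2].

## 4 Lower bounds for several targets

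The exponent in Theorem 3.2 drops below $2$ as soon as $m=2$, and it tends to $1$. We now show that every method has both of these features. The obstruction is a curve that crosses a hyperplane at each of its points and moves away from it quickly.

**Proposition 4.1.** Let $y,\theta:[0,1]\to\mathbb R^m$ be bounded and measurable. Suppose that for some $c,\alpha>0$,

$$(z-t)\,\langle\theta(t),\,y(z)-y(t)\rangle\ \ge\ c\,|z-t|^{\alpha}\qquad\text{for all }z,t\in[0,1].\tag{2}$$

Then there are a distribution and a constant $c'>0$ such that, for every $k$, every $k$-level summary has $\mathbb E\max_j|b_j|\ge c'k^{-\alpha}$.

A straight line satisfies (2) with $\alpha=2$, and by Theorem 3.1 no smaller exponent is possible when $m=1$. In the plane, the direction $\theta(t)$ can oscillate together with the curve, and this allows a smaller exponent.

**Theorem 4.1.** For two targets, there is a distribution with scalar $Z$, a linear propensity and continuous outcome regressions under which, for every $k$, every $k$-level summary has

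$$\mathbb E\Big[\max_j|b_j|\Big]\gtrsim k^{-25/13}.$$

Thus each of $Y^0$, $Y^1$ and $Y^1-Y^0$ can be deconfounded at rate $k^{-2}$, but no single summary achieves this rate for both $Y^0$ and $Y^1$. Coston et al. argue that decision support needs the predictions themselves and not only their contrast. Theorem 4.1 and Corollary 3.1 show that the predictions also need more disclosure. The separation is asymptotic, and we have not optimized the constants.

**Theorem 4.2.** There is a universal constant $C$ such that $B_m(k)\gtrsim k^{-1-Cm^{-1/3}}$ for every $m$.

Propensity strata are therefore suboptimal for every fixed list of predictions, yet their exponent is optimal in the limit of long lists.

## 5 Learning the summary

The methods above use the true distribution. To learn a summary, we form a fine table of estimated scores and merge its cells. For $\zeta\in\mathbb R^4$ let $\gamma(\zeta)=(\zeta_0\zeta_3-\zeta_1\zeta_2)/\|\zeta\|_\infty$, with $\gamma(0)=0$. Let $I_j=\mathbb I\{A=a_j\}$, and let $1/h$ be a positive integer.

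> **Algorithm 3: Doubly-robust summary learning**
>
> *Stage 1:* On one sample, learn $\hat\pi\in[\epsilon,1-\epsilon]$ and $\hat\mu_j\in[0,1]$. Let $T$ be the cell of $(\hat\pi,\hat\mu_1,\dots,\hat\mu_m)$ in a grid of mesh $h$. Form the pseudo-outcomes of [1], $\hat\phi_j=\hat\mu_j+I_j(Y_j-\hat\mu_j)/\hat\pi_{a_j}$.
>
> *Stage 2:* On a second sample, learn $\hat\zeta_{tj}(v)$ by regressing $\mathbb I\{T=t\}\,(1,I_j,\hat\phi_j,I_jY_j)$ on $V$.
>
> *Summary:* At $V=v$, choose the probabilities $q_{st}=\mathbb P(S=s\mid v,T=t)$ to minimize $\sum_s\max_j|\gamma(\sum_tq_{st}\hat\zeta_{tj}(v))|$.

We condition on both samples. Let $\bar\zeta_{tj}$ be the true regression functions in Stage 2, and let

$$\delta_\pi^2=\mathbb E[(\hat\pi-\pi)^2\mid V=v],\qquad\delta_\mu^2=\max_j\mathbb E[(\hat\mu_j-\mu_j)^2\mid V=v].$$

**Theorem 5.1.** For any $m\ge1$ and any regression methods, Algorithm 3 satisfies

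$$\mathbb E\Big[\max_j|b_j|\,\Big|\,V=v\Big]\lesssim k^{-\alpha_m}+(h+\delta_\pi)(h+\delta_\mu)+\sum_{t,j}\|\hat\zeta_{tj}(v)-\bar\zeta_{tj}(v)\|_\infty .$$

The first term is the rate for a known distribution, and the nuisance errors enter through a product. If Stage 2 averages over $n$ cases with $V=v$, Cauchy–Schwarz bounds the expectation of the last term by a multiple of $(nh^{m+1})^{-1/2}$. We do not claim that this term is optimal, or that the final minimization is computationally efficient.

## 6 Conclusion

A summary designed for one counterfactual prediction removes runtime confounding with half the bits that propensity strata need in the worst case. Supporting both decisions takes strictly more than half, and the saving disappears as predictions are added. The exact exponent for two decisions remains open between $5/3$ and $25/13$.

## A Proofs and derivations

In the upper bounds we condition on $V=v$ throughout. The algorithms make finite-dimensional choices that depend on $v$ through finitely many numbers, so lexicographic tie-breaking makes them measurable in $v$. In the lower bounds $V$ is constant and $Z$ is uniform on $[0,1]$. Given $Z$, the decision and the targets are independent Bernoulli variables with the stated means.

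We use two elementary facts. A variable confined to an interval of length $\ell$ has variance at most $\ell^2/4$. Also,

$$-\tfrac14\operatorname{Var}(X-X')\le\operatorname{Cov}(X,X')\le\tfrac14\operatorname{Var}(X+X').\tag{3}$$

### A.1 Derivation of the identification (1)

Given $(V,Z)$, the summary is independent of the decision and the potential outcomes. By ignorability and consistency,

$$\mathbb E[Y_j\mid A=a_j,v,s]=\frac{\mathbb E[\pi_{a_j}\mu_j\mid v,s]}{\mathbb E[\pi_{a_j}\mid v,s]},\qquad\mathbb E[Y_j^{a_j}\mid v,s]=\mathbb E[\mu_j\mid v,s].$$

Subtracting gives (1).

### A.2 Proof of Proposition 3.1 (bias of stratifying on one score)

Within a stratum, $\pi$ and $\mu_j$ have standard deviations at most $1/(2k)$ and $1/2$. The upper bound follows from (1).

For the lower bounds, let $q_s(z)=\mathbb P(S=s\mid Z=z)$, $t_s=\mathbb E[Z\mid S=s]$ and $c_s(z)=q_s(z)(z-t_s)$. Given $\chi:[0,1]\to[-1,1]$, take $\mu=(1+\chi)/2$ in case 1 and $\pi=1/2+\chi/6$ in case 2. In both cases (1) gives

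$$\mathbb E|b|\ge\frac16\sum_s\Big|\int c_s\chi\Big|.$$

For signs $\sigma_s$, take $\chi=\operatorname{sign}\sum_s\sigma_sc_s$. Put $H(z)=\sum_s(z-t_s)^{-2}$. For some choice of signs,

$$\sum_s\Big|\int c_s\chi\Big|\ \ge\ \int\Big|\sum_s\sigma_sc_s\Big|\ \ge\ \frac1{\sqrt3}\int\Big(\sum_sc_s^2\Big)^{1/2}\ \ge\ \frac1{\sqrt3}\int H^{-1/2}.$$

The second inequality averages over random signs and applies Khintchine's inequality. The third is Cauchy–Schwarz applied to $\sum_sq_s=1$.

Let $G\subset[0,1]$ be the set of points at distance at least $1/(4k)$ from every $t_s$. Then $|G|\ge1/2$ and $\int_GH\le8k^2$. By Hölder's inequality,

$$\int_GH^{-1/2}\ge|G|^{3/2}\Big(\int_GH\Big)^{-1/2}\ge\frac1{8k}.$$

Since $48\sqrt3<84$, the claim follows. ∎

### A.3 Proof of Theorem 3.1 (minimax bias for one target)

**The algorithm is well defined.** In Step 4 we have $b(R)<0<b(C)$, so both groups have positive probability. Every group on the path contains one of them. Hence $b$ is continuous along the path and has a zero.

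In all cases $0\le q\le r$, and $r$ vanishes on the rows before $i$ and the columns before $j$. The algorithm therefore stops after at most $2M-1$ rounds with $r\equiv0$.

**Upper bound.** Let $Q$ be the law of $Z$ within a group, and let $dQ_\tau\propto\pi_a^\tau\,dQ$. By A.1 and differentiation in $\tau$,

$$b=\mathbb E_{Q_1}\mu-\mathbb E_{Q_0}\mu=\int_0^1\operatorname{Cov}_{Q_\tau}(\log\pi_a,\mu)\,d\tau=L\int_0^1\operatorname{Cov}_{Q_\tau}(x,\mu)\,d\tau .$$

If the group lies in a row, (3) bounds each covariance above by $\frac1{16}(2/M)^2\le k^{-2}$. So a level from Step 2 has $0\le b\le L/k^2$. Likewise, a level from Step 3 has $-L/k^2\le b\le0$. A level from Step 4 has $b=0$.

Cutting the range of $\mu$ into $k$ equal intervals gives $|b|\le1/k$, because both means in A.1 then lie in the same interval.

**Lower bound.** Take $\mu=Z$ and $\pi_a=\epsilon e^{LZ}$. Consider a level with probability $p$, conditional law $Q$ and mean $t$. The function $\psi(\tau)=\log\mathbb E_Qe^{\tau(Z-t)}$ is convex and vanishes at zero, so

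$$b=\psi'(L)\ge\psi(L)/L.$$

The density of $Q$ is at most $1/p$. Its quantile function is therefore $t+p(u-\frac12)+R(u)$, with $R$ nondecreasing and of mean zero on $(0,1)$. Then

$$e^{\psi(L)}\ge\int_0^1e^{Lp(u-1/2)}\big(1+LR(u)\big)\,du\ \ge\ \int_0^1e^{Lp(u-1/2)}\,du=\frac{\sinh(Lp/2)}{Lp/2}.$$

The second inequality holds because two nondecreasing functions have nonnegative covariance.

Let $\Psi(x)=\log(\sinh x/x)$, which is convex and increasing on $[0,\infty)$. By Jensen's inequality and $\sum_sp_s^2\ge1/k$,

$$\mathbb E\,b\ge\frac1L\sum_sp_s\Psi(Lp_s/2)\ge\frac1L\Psi\Big(\frac L{2k}\Big).$$

For $x\le1$ we have $\Psi(x)\ge\log(1+x^2/6)\ge x^2/7$. Convexity then gives $\Psi(x)\ge x/7$ for $x\ge1$. Together these give the stated bound. ∎

### A.4 Proof of Corollary 3.1 (treatment effects)

Index the two outcome regressions by the decision, and let $w=(1-\pi)\mu_1+\pi\mu_0\in[0,1]$. In a group with mean propensity $\bar\pi$, (1) gives

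$$\begin{aligned}\bar\pi(1-\bar\pi)(b_1-b_0)&=\operatorname{Cov}\big(\pi,(1-\bar\pi)\mu_1+\bar\pi\mu_0\big)\\&=\operatorname{Cov}(\pi,w)+\mathbb E\big[(\pi-\bar\pi)^2(\mu_1-\mu_0)\big].\end{aligned}$$

This lies between $\operatorname{Cov}(\pi,w-\pi)$ and $\operatorname{Cov}(\pi,w+\pi)$. By (3), it lies between $-\frac14\operatorname{Var}(w-2\pi)$ and $\frac14\operatorname{Var}(w+2\pi)$.

Run Algorithm 1 with $b_1-b_0$ in place of $b$, with rows defined by $w+2\pi$ and columns by $w-2\pi$. Both ranges have length at most $3$. The argument of A.3 gives $\bar\pi(1-\bar\pi)|b_1-b_0|\le9/(4k^2)$ in every level. Finally, $\bar\pi(1-\bar\pi)\ge2\epsilon/3$. ∎

### A.5 Proof of Theorem 3.2 (bias of the peeling approach)

We first show that every population contains a large subpopulation that is nearly unconfounded.

**Lemma A.1.** Let $P$ be a law of $(x,y)\in[0,1]\times[0,1]^m$ and let $0<f\le1$. Then

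$$\eta:=\inf_{Q\le P/f}\|\operatorname{Cov}_Q(x,y)\|\lesssim f^{\alpha_m}.$$

*Proof.* Let $N=\lfloor1/(8f)\rfloor$. We may assume $\eta>0$ and $N\ge8$, since otherwise the claim is immediate. Call a probability measure $Q\le P/f$ *admissible*. Conditioning $P$ on an event of probability at least $f$ gives an admissible law. In particular $P(x=t)<f$ for every $t$, because $\eta>0$.

*Step 1: separating hyperplanes.* Split $P$ at quantiles of $x$, dividing atoms if necessary. This gives $P=\frac1N\sum_{i=1}^NP_i$ and $0=t_0\le\dots\le t_N=1$, with $P_i$ concentrated on $t_{i-1}\le x\le t_i$.

Fix $1\le i<N$. The set

$$\Big\{\big(\mathbb E_Q[x-t_i],\ \mathbb E_Q[(x-t_i)y]\big):Q\text{ admissible}\Big\}$$

is convex. It is disjoint from $\{0\}\times\{e:\|e\|<\eta\}$, because when its first coordinate vanishes the second equals $\operatorname{Cov}_Q(x,y)$. So there is a nonzero pair $(c_i,\theta_i)$ such that $\ell_i(y)=c_i+\langle\theta_i,y\rangle$ satisfies

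$$\mathbb E_Q[(x-t_i)\ell_i(y)]\ge\eta\|\theta_i\|\qquad\text{for all admissible }Q.\tag{4}$$

The events $x<t_i$ and $x>t_i$ each have probability at least $1/N-f\ge f$. Conditioning on them shows that $\theta_i=0$ would force $c_i=0$. We may therefore normalize $\|\theta_i\|=1$.

The event $E_i=\{(x-t_i)\ell_i(y)<\eta\}$ has $P(E_i)<f$. Otherwise, conditioning on it would violate (4).

*Step 2: a separated sequence.* Draw $(x_j,y_j)\sim P_j$ for $j=1,\dots,N$. The probability that some point falls in $E_i$ is at most $\sum_jP_j(E_i)=NP(E_i)<1/8$. Fix a draw in which this happens for at most $N/8$ indices $i$.

At most $N/4$ indices have $t_{i+1}-t_i>4/N$. Discarding both kinds leaves at least $N-1-3N/8\ge N/2$ indices.

For a remaining index $i$, we have $(x_j-t_i)\ell_i(y_j)\ge\eta$ for all $j$. Hence $\ell_i(y_j)<0$ for $j\le i$, and $\ell_i(y_{i+1})\ge d:=\eta N/4$. Therefore

$$\langle\theta_i,y_{i+1}-y_j\rangle\ge d\qquad\text{for all }j\le i.\tag{5}$$

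In particular $d\le\sqrt m$.

*Step 3: the sequence cannot be long.* For $p\in\mathbb R^m$ let $D_i(p)=\min_{j\le i}\|p-y_j\|$, which is nonincreasing in $i$. For a remaining index $i$, consider the cylinder of points

$$p=y_{i+1}+r\theta_i+\xi,\qquad1\le r\le2,\quad\xi\perp\theta_i,\quad\|\xi\|\le\sqrt d.$$

On this cylinder (5) gives $D_i(p)\ge r+d$, while $D_{i+1}(p)\le\sqrt{r^2+d}\le r+d/2$.

The cylinder has volume of order $d^{(m-1)/2}$ and lies in the ball of radius $2+2\sqrt m$ about the origin. So each remaining index lowers the integral of $D_i$ over that ball by at least a constant times $d^{(m+1)/2}$. The integral is nonnegative and is initially bounded by a constant. Thus $Nd^{(m+1)/2}\lesssim1$, and

$$\eta=4d/N\lesssim N^{-\alpha_m}\lesssim f^{\alpha_m}.\qquad∎$$

*Proof of the theorem.* Just before level $s$ is formed, the unassigned mass is $(s/k)^4$. Since $f_s\le4/s$, level $s$ has probability at most $4s^3/k^4$.

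Rounding changes each covariance by at most $k^{-2}\le s^{-\alpha_m}$. Lemma A.1 and (1) then give $\max_j|b_j(v,s)|\lesssim s^{-\alpha_m}$. Hence

$$\mathbb E\Big[\max_jb_j^2\,\Big|\,V=v\Big]\lesssim k^{-4}\sum_{s=1}^ks^{3-2\alpha_m}\lesssim k^{-2\alpha_m}.$$

The last step uses $\alpha_m<2$. ∎

### A.6 Proof of Proposition 4.1 (from curves to lower bounds)

Choose $R$ with $\|y\|_\infty\le R$ and $\|\theta\|_1\le R$ at every point. Take $\pi=(1+Z)/3$ and $\mu_j=\frac12+y_j(Z)/(2R)$. For any summary, let $t_s=\mathbb E[Z\mid S=s]$. Then

$$\begin{aligned}6R^2\max_j|b_j(s)|&\ge\big\langle\theta(t_s),\operatorname{Cov}(Z,y(Z)\mid S=s)\big\rangle\\&=\mathbb E\big[(Z-t_s)\langle\theta(t_s),y(Z)-y(t_s)\rangle\mid S=s\big]\\&\ge c\,\mathbb E\big[|Z-t_s|^\alpha\mid S=s\big].\end{aligned}$$

The first line uses (1). The second uses $\mathbb E[Z-t_s\mid S=s]=0$, and the third uses (2).

With probability at least $1/2$, $Z$ is at distance at least $1/(4k)$ from every $t_s$. Averaging over $s$ gives $\mathbb E\max_j|b_j|\ge c(4k)^{-\alpha}/(12R^2)$. ∎

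Both constructions below take $y=(u,w)$ and $\theta=(1,\beta)$, with $u$ scalar. The inner product in (2) is then

$$F(t,z)=u(z)-u(t)+\langle\beta(t),w(z)-w(t)\rangle.$$

### A.7 Proof of Theorem 4.1 (two targets)

By Proposition 4.1, it suffices to construct continuous scalar functions $u,w,\beta$ with

$$\operatorname{sign}(z-t)\,F(t,z)\ge|z-t|^{12/13}/200.\tag{6}$$

**Construction.** Let $\lambda=2^{-6}$ and $\Lambda=2^{13}$, so that $\lambda^2\Lambda=2$. For integers $i,j\ge0$ put

$$\beta_i(t)=\cos(\Lambda^it),\qquad w_j(t)=\sin(\Lambda^jt),\qquad u_{ij}(t)=\mathbb I\{i=j\}\frac{\Lambda^it}2-\int_0^t\beta_i(r)w_j'(r)\,dr.$$

Define

$$\beta=\sum_i\lambda^i\beta_i,\qquad w=\sum_j\lambda^jw_j,\qquad u(t)=\frac t2+\sum_{i,j}\lambda^{i+j}u_{ij}(t).$$

We show below that $|u_{ij}|\le9$, so all three series converge uniformly. With

$$F_{ij}(t,z)=u_{ij}(z)-u_{ij}(t)+\beta_i(t)\big(w_j(z)-w_j(t)\big),$$

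we have $F=\frac12(z-t)+\sum_{i,j}\lambda^{i+j}F_{ij}$. Write $\tau=|z-t|$ and assume $\tau>0$.

**Diagonal terms.** Here $u_{ii}(t)=-\frac14\sin(2\Lambda^it)$. The sum-to-product formulas give

$$F_{ii}(t,z)=\tfrac12\sin\big(\Lambda^i(z-t)\big)+\tfrac12\big(1-\cos(\Lambda^i\tau)\big)\sin\big(\Lambda^i(z+t)\big).$$

Therefore $\operatorname{sign}(z-t)F_{ii}\ge\frac12\big(\sin(\Lambda^i\tau)+\cos(\Lambda^i\tau)-1\big)$.

**Off-diagonal terms.** For $i\ne j$, the definition and an integration by parts give

$$F_{ij}(t,z)=\int_t^z\big(\beta_i(t)-\beta_i(r)\big)w_j'(r)\,dr=\int_t^z\big(w_j(r)-w_j(z)\big)\beta_i'(r)\,dr.$$

Let $l=\min(i,j)$. Whichever integral differentiates the slower wave shows that $|F_{ij}|\le2\Lambda^l\tau$.

The first integrand repeats with the period of the slower wave, which is less than $8\Lambda^{-l}$. It has mean zero over that period by orthogonality. So $F_{ij}$ is periodic in $z$, and

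$$|F_{ij}|\le2\min(\Lambda^l\tau,4).$$

Taking $t=0$ gives $|u_{ij}|\le9$, as claimed. The off-diagonal pairs with minimum $l$ have total weight $2\lambda^{2l}\lambda/(1-\lambda)=\frac2{63}\lambda^{2l}$.

Combining the two kinds of terms,

$$\operatorname{sign}(z-t)F\ge\frac\tau2+\sum_{l\ge0}\lambda^{2l}g(\Lambda^l\tau),\qquad g(\xi)=\frac{\sin\xi+\cos\xi-1}2-\frac4{63}\min(\xi,4).\tag{7}$$

**Three bounds on $g$.**

(a) For $0\le\xi\le0.1$, we have $g(\xi)\ge\xi\big(\frac12-\frac\xi4-\frac{\xi^2}{12}-\frac4{63}\big)\ge0.41\xi$.

(b) For all $\xi\ge0$, we have $g(\xi)\ge-\frac{1+\sqrt2}2-\frac{16}{63}\ge-1.5$.

(c) For all $\xi\ge0$, we have $g(\xi)\ge-\frac\xi3-\frac{4\xi}{63}\ge-0.4\xi$.

Bound (c) needs $\kappa(\xi):=\sin\xi+\cos\xi-1+2\xi/3\ge0$. If this failed, $\kappa$ would have a negative minimum at some $\xi>0$, since $\kappa(0)=0$ and $\kappa\to\infty$. At that point $\kappa'=0$ gives $\sin\xi-\cos\xi=2/3$, and $\kappa''\ge0$ then gives $\sin\xi+\cos\xi=-\sqrt{14}/3$. So $\sin\xi=(2-\sqrt{14})/6<-0.29$, which forces $\xi>3.4$. But then $\kappa(\xi)>-1.248-1+2.266>0$, a contradiction.

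**Summing over scales.** Let $p\ge0$ be the least integer with $\Lambda^p\tau\ge0.1$. We split the right side of (7) into three parts.

- By (a), $\tau/2$ and the terms $l<p$ total at least $\tau/2+0.41(2^p-1)\tau\ge0.41\cdot2^p\tau$.
- By (c), the term $l=p$ is at least $-0.4\cdot2^p\tau$.
- By (b), the terms $l>p$ total at least $-1.5\lambda^{2p}/4095$. Since $\lambda^{2p}\le10\cdot2^p\tau$, this is at least $-0.004\cdot2^p\tau$.

So the right side of (7) is at least $0.006\cdot2^p\tau$. Finally, $2^p=(\Lambda^p)^{1/13}\ge(10\tau)^{-1/13}$ and $0.006\cdot10^{-1/13}>0.005$. This proves (6). ∎

### A.8 Proof of Theorem 4.2 (many targets)

**Comparing digits in low dimension.** Let $D=2^n$. As in [13], there are vectors $\beta_i,w_j$, for $0\le i,j<D$, in dimension at most $C_0n^3$ with

$$\big|\langle\beta_i,w_j\rangle-\operatorname{sign}(j-i)\big|\le1/4.\tag{8}$$

To see this, view the indices as the leaves of a binary tree of depth $n$. Let $w_j$ indicate the $n$ non-root nodes on the path to $j$. Let $\beta_i$ be supported on the siblings of the nodes on the path to $i$, with value $+1$ on right siblings and $-1$ on left siblings. These vectors have norm $\sqrt n$, and $\langle\beta_i,w_j\rangle=\operatorname{sign}(j-i)$.

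The Johnson–Lindenstrauss lemma [15] maps any $N$ vectors into dimension $O(\delta^{-2}\log N)$ while changing each inner product by at most $\delta$ times the product of the norms. Taking $N=2D$ and $\delta=1/(4n)$ gives (8).

**The curve.** Fix a base-$D$ expansion $t=\sum_{i\ge0}t_iD^{-i-1}$ of each $t\in[0,1]$. With $\lambda=1/16$, define the bounded functions

$$\beta(t)=\sum_i\lambda^i\beta_{t_i},\qquad w(t)=\sum_j\lambda^jw_{t_j},\qquad u(t)=-\sum_{i<j}\lambda^{i+j}\langle\beta_{t_i},w_{t_j}\rangle.$$

Substituting into the definition of $F$,

$$F(t,z)=\sum_{i\ge j}\lambda^{i+j}\langle\beta_{t_i},w_{z_j}-w_{t_j}\rangle+\sum_{i<j}\lambda^{i+j}\langle\beta_{t_i}-\beta_{z_i},w_{z_j}\rangle.$$

Suppose that $z\ne t$ first differ in digit $p$. Every term with $\min(i,j)<p$ vanishes. By (8), the term $i=j=p$ has the sign of $z-t$ and magnitude at least $\lambda^{2p}/2$. The other terms have total magnitude at most

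$$\tfrac52\lambda^{2p}\big((1-\lambda)^{-2}-1\big)<\tfrac38\lambda^{2p}.$$

Since $|z-t|\le2^{-np}$ and $\lambda^{2p}=2^{-8p}$, we obtain

$$\operatorname{sign}(z-t)F(t,z)\ge\lambda^{2p}/8\ge|z-t|^{8/n}/8.$$

Thus (2) holds with $\alpha=1+8/n$ whenever $m\ge C_0n^3+1$, after padding with zero coordinates. Take the largest such $n$ and apply Proposition 4.1. For the finitely many $m$ with no such $n\ge1$, enlarge $C$ and use the $k^{-2}$ lower bound of Theorem 3.1. ∎

### A.9 Proof of Theorem 5.1 (bias of the learned summary)

Let $\zeta_{tj}=\mathbb E[\mathbb I\{T=t\}(1,\pi_{a_j},\mu_j,\pi_{a_j}\mu_j)\mid V=v]$, and define

$$\Phi(q,\zeta)=\sum_s\max_j\Big|\gamma\Big(\sum_tq_{st}\zeta_{tj}\Big)\Big|.$$

The first coordinate of $\sum_tq_{st}\zeta_{tj}$ is its largest and equals $\mathbb P(S=s\mid v)$. Hence $\Phi(q,\zeta)=\mathbb E[\max_j|\operatorname{Cov}(\pi,\mu_j\mid v,S)|\mid v]$. By (1), it suffices to bound $\Phi(\hat q,\zeta)$ at the minimizer $\hat q$ chosen by the algorithm.

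**Stability.** The function $\gamma$ is $6$-Lipschitz in the sup norm. Indeed, take two vectors at distance $\Delta$ with norms $r\ge r'>0$. Their numerators differ by at most $4r\Delta$, and the second numerator has magnitude at most $2r'^2$. So the values of $\gamma$ differ by at most

$$4\Delta+2r'^2(1/r'-1/r)\le6\Delta.$$

The case $r'=0$ follows by continuity. Since $\sum_sq_{st}=1$ and $\hat q$ minimizes $\Phi(\cdot,\hat\zeta)$,

$$\Phi(\hat q,\zeta)\le\min_q\Phi(q,\zeta)+12\sum_{t,j}\|\hat\zeta_{tj}-\zeta_{tj}\|_\infty.\tag{9}$$

**Pseudo-outcome error.** The vectors $\bar\zeta_{tj}$ and $\zeta_{tj}$ differ only in the coordinate involving $\hat\phi_j$, and

$$\mathbb E[\hat\phi_j\mid V,Z]-\mu_j=(\pi_{a_j}-\hat\pi_{a_j})(\mu_j-\hat\mu_j)/\hat\pi_{a_j}.$$

By Cauchy–Schwarz, $\sum_t\|\bar\zeta_{tj}-\zeta_{tj}\|_\infty\le\delta_\pi\delta_\mu/\epsilon$.

**The best summary of $T$.** If $S$ is drawn from $T$, the law of total covariance gives

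$$\operatorname{Cov}(\pi,\mu_j\mid S)=\operatorname{Cov}\big(\mathbb E[\pi\mid T],\mathbb E[\mu_j\mid T]\,\big|\,S\big)+\mathbb E\big[\operatorname{Cov}(\pi,\mu_j\mid T)\mid S\big].$$

Apply Theorem 3.1 or 3.2 with confounder $T$, propensity $\mathbb E[\pi\mid T]$ and regressions $\mathbb E[\mu_j\mid T]$. This gives a $q$ for which the first term contributes $\lesssim k^{-\alpha_m}$ to $\Phi(q,\zeta)$. For each $j$, the second term has mean absolute value at most

$$\big(\mathbb E\operatorname{Var}(\pi\mid T)\big)^{1/2}\big(\mathbb E\operatorname{Var}(\mu_j\mid T)\big)^{1/2}\le(h+\delta_\pi)(h+\delta_\mu),$$

because $\hat\pi$ and $\hat\mu_j$ are within $h$ of functions of $T$. Substituting these bounds into (9) completes the proof. ∎
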